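# Smooth Splitting: Dimension-free Bounds on the Queueing Probability in the Multiresource-job Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much spare capacity a nonpreemptive scheduler needs to start almost every job on arrival when jobs hold several resources at once. Jobs of finitely many classes arrive as Poisson processes and have general service times with finite mean. Divide each need of class $i$ by the spare capacity of the resource concerned, and let $\varepsilon_i$ be the Euclidean norm of the resulting vector. When all $\varepsilon_i\le 1/60$, we construct a stable, nonpreemptive and size-oblivious policy, Smooth Splitting, under which a class-$i$ job waits with probability at most $25\varepsilon_i$. This holds for any number of resources and classes and any system size. We also prove a lower bound for all stable nonpreemptive policies, including size-aware ones.

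Two characterizations follow. Over all systems in which a job needs at most one unit of each of at most $r$ resources, and every resource has spare capacity at least $\delta$, the worst-case optimal queueing probability is $\Theta(\min\{1,\sqrt r/\delta\})$. For any fixed needs and spare capacities on $m$ resources, its worst case over arrival rates is given by a subdeterminant formula, up to a factor $O(\log^{3/2}(2m))$. The policy is tuned offline to the model parameters, and we give no uniform bound on how long the delayed jobs wait.

**Index Terms.** Multiresource jobs, nonpreemptive scheduling, queueing probability, zero-wait, insensitivity, discrepancy.

## 1 Introduction

A job in a computing cluster rarely needs servers alone. A distributed training job, for instance, holds accelerators and memory on many machines, and bandwidth on the links between them, until it completes. The multiresource-job model describes such a job by a vector of needs. With one resource it is the multiserver-job model. When every machine and link is a resource, the dimension is very large.

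A sequence of systems has the *zero-wait property* if the queueing probability, that is, the fraction of jobs that do not start on arrival, tends to zero. We ask how much *slack* this requires, where the slack of a resource is its capacity minus its mean demand.

### 1.1 Existing approaches and positioning

For one resource, Anselmi and Doncel [1] proposed Balanced Splitting. It reserves slots for each class in a main system $\mathcal A$ and sends the overflow to a helper set $\mathcal H$. Using Erlang's loss formula, they show that the fraction of jobs served by the helpers vanishes in the subcritical and Halfin–Whitt regimes, for a fixed number of classes.

Two obstacles appear with many resources.

- Reserved slots cost about one idle slot per class, and the number of classes can be exponential in the dimension.
- If resources are shared, a job can be blocked by any resource that it uses. The usual loss-network approximation adds these risks [8], [9]. For $r$ heavily loaded resources with slack $\delta$, it suggests a queueing probability of order $r/\delta$.

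We show that the optimal worst-case order is $\sqrt r/\delta$.

### 1.2 Smooth Splitting

We keep the static division into $\mathcal A$ and $\mathcal H$ from [1]. Inside $\mathcal A$, we replace the class reservations by a smooth weight on the vector of resource usage.

> **Smooth Splitting** (informal). *Start an arriving job in $\mathcal A$ with probability equal to the ratio of the new weight to the current one, capped at one. Otherwise, queue it. At a completion, apply the same test to releasing the slot. If the test fails, give the slot to a waiting job of the same class. Let $\mathcal H$ serve waiting jobs according to a precomputed random timetable.*

The policy sometimes delays a job that fits. In exchange, the effects of a job on different resources can cancel in the weight ratio, so they add in quadrature.

### 1.3 Main contribution

We address the following question.

> *How does the slack needed for zero-wait depend on the need vectors of the jobs?*

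Assume Poisson arrivals and finite mean service times, and let $M$ be the matrix of needs divided by slacks.

Theorem 1 bounds the queueing probability of each class by 25 times the Euclidean norm of its column of $M$, provided that all these norms are at most $1/60$. Theorem 2 gives a bound in terms of the factorization norm of $M$, under a similar smallness condition. Theorem 3 shows that, for suitable arrival rates, no stable nonpreemptive policy can beat a constant multiple of the largest normalized subdeterminant of $M$, capped at one.

In particular, zero-wait can be guaranteed for all systems with at most $r$ unit needs per job if and only if $\delta/\sqrt r\to\infty$.

The key step is to center the weight where its normalizing constant is largest. This choice has two effects. It prevents $\mathcal A$ from carrying more than the offered load of any class. Its second-order condition also bounds the refusal probabilities of all classes at once, without any mixing estimate or normal approximation.

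## 2 Review of related work

- *Multiserver jobs.* Wang, Xie and Harchol-Balter [2] and Hong and Wang [3] prove that the queueing probability vanishes for one resource and exponential service, in regimes lighter than Halfin–Whitt. Balanced Splitting [1] allows general service times and is our starting point.
- *Multiresource jobs.* MaxWeight [4], randomized nonpreemptive policies [5], Markovian service rate policies [6] and policies for continuous needs [7] have been analyzed for stability or mean response time. Our helper timetable ignores the queues, like the schedules in [6]. We know of no earlier dimension-free bound on the queueing probability in this model.
- *Loss systems.* Product forms and insensitivity are classical [8], [12], and Lemma 3 below is a result of that type. Deferring blocked jobs to keep blocking rare is studied for one resource in [10]. Admission control by a smooth penalty appears in [11].

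### 2.1 Vector balancing and the zero-wait property

We use several ideas from discrepancy theory. The rounding in Lemma 1 and the determinant parameter come from Lovász, Spencer and Vesztergombi [13]. We use theorems of Banaszczyk [14] and of Matoušek, Nikolov and Talwar [15].

To stabilize the helpers in Theorem 1, we use the solution of the Komlós problem by Guo, Fang and Lu [16]. For completeness we reproduce it as Lemma 2, following the argument of Karingula and Lovett [17]. That lemma is not our contribution.

Reducing discrepancy by discarding a few arrivals was studied in [18]. The closest idea to our admission rule is due to Smirnov and Vershynin [19]. They confine a symmetric random walk by discarding steps, at a dimension-free rate controlled by Fisher information. In a queue there are additional constraints: completions cannot be postponed, service times are general, and every refused job must eventually be served within the same capacities.

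## 3 Framework

### 3.1 Multiresource-job queueing model

There are $m$ resources with capacities $k=(k_j)$, and $C$ classes. Class-$i$ jobs arrive as a Poisson process of rate $\lambda_i$. Their service times are distributed as $D_i>0$, with mean $d_i<\infty$. All arrival processes and service times are independent. Classes with rate zero are ignored. Put $\lambda=\sum_i\lambda_i>0$ and $a_i=\lambda_i d_i$.

A class-$i$ job in service holds $n_{ji}\ge0$ units of resource $j$. The matrix $N=(n_{ji})$ has no zero column. The vector $x(t)\in\mathbb N^C$ of jobs in service must satisfy $Nx(t)\le k$. We assume that the slack $\delta=k-Na$ has positive coordinates, and define

$$
M=(n_{ji}/\delta_j)_{j,i},\qquad \varepsilon_i=\|M_i\|_2,
$$

where $M_i$ is column $i$ of $M$.

The system starts empty. All policies are nonpreemptive and have no knowledge of future arrivals. They may randomize and idle. A *size-aware* policy sees each service time on arrival, whereas a *size-oblivious* policy sees only the class.

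Let $Q(t)$ be the number of waiting jobs. A policy is *stable* if

$$
\lim_{K\to\infty}\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P(Q(t)>K)\,dt=0 .
$$

### 3.2 Partitioning the resources

A *kernel* is a pair $(\varphi,V)$. Here $\varphi:\mathbb R^p\to[0,\infty)$ is continuous, positive at the origin and tends to zero at infinity, and $V$ is a $p\times C$ matrix with columns $v_i$.

Let $X$ have independent Poisson coordinates with means $a_i$, and let $\mu$ be its law. Choose a global maximizer $y^*$ of

$$
Z(y)=\mathbb E\,\varphi(VX-y).
$$

One exists because $Z$ is continuous, tends to zero at infinity and has $Z(0)>0$. Define

$$
w(x)=\varphi(Vx-y^*),\qquad \pi(x)=\frac{\mu(x)w(x)}{Z(y^*)},\qquad c=\sum_x x\,\pi(x).
$$

The Poisson identity $(x_i+1)\mu(x+e_i)=a_i\mu(x)$ gives the first consequence of maximality:

$$
c_i=a_i\,\frac{Z(y^*-v_i)}{Z(y^*)}\le a_i. \tag{1}
$$

Call the kernel *narrow* if $\|M(x-x')\|_\infty\le1/2$ for all $x,x'$ in the support of $\pi$. The support is then finite, and each of its points satisfies $Nx\le Nc+\delta/2$. We split the capacities as

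$$
k^{\mathcal A}=Nc+\delta/2,\qquad k^{\mathcal H}=N(a-c)+\delta/2 .
$$

The helpers must carry the load $a-c$, which is nonnegative by (1). A sufficient condition involves the hereditary discrepancy

$$
\operatorname{hd}(M)=\max_{S\subseteq\{1,\dots,C\}}\ \min_{\sigma\in\{\pm1\}^S}\Big\|\sum_{i\in S}\sigma_iM_i\Big\|_\infty .
$$

**Lemma 1** (after [13]). *If $\operatorname{hd}(M)<1/2$, there is a bounded random vector $z\in\mathbb N^C$ with $Nz\le k^{\mathcal H}$ and $\mathbb Ez_i>a_i-c_i$ for all $i$.*

*Proof.* Choose dyadic rationals $b_i>a_i-c_i$ with $\|M(b-a+c)\|_\infty\le 1/2-\operatorname{hd}(M)$. We round $b$ one binary digit at a time.

Suppose that the current vector lies in $2^{-l}\mathbb N^C$, with $l\ge1$. Let $S$ index its coordinates that are odd multiples of $2^{-l}$. Take an optimal signing $\sigma$ of $S$ and add $\pm2^{-l}\sigma$, with a fair random sign.

The new vector lies in $2^{-l+1}\mathbb N^C$ and has the same mean. Its image under $M$ has moved by at most $2^{-l}\operatorname{hd}(M)$ in the maximum norm. The final vector $z$ therefore has mean $b$ and satisfies $\|M(z-b)\|_\infty\le\operatorname{hd}(M)$. ∎

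### 3.3 The Smooth Splitting policy

A class-$i$ *slot* holds the resources of one class-$i$ job. A slot *pulls* by starting the oldest waiting job of its class. If there is none, it starts a dummy job with an independent duration distributed as $D_i$. The *equilibrium law* of class $i$ has density $\mathbb P(D_i>\cdot)/d_i$.

**Definition 1.** Fix a narrow kernel, a random vector $z$ as in Lemma 1, and $H>0$. Smooth Splitting runs in cycles, each starting with no job in service. Let $x$ denote the current vector of slots in $\mathcal A$.

1. At the start of a cycle, draw $x$ from $\pi$. Fill these slots with placeholders whose durations are independent and follow the equilibrium laws. Independently draw $z$ and open $z_i$ class-$i$ slots in $\mathcal H$.
2. A class-$i$ arrival starts in a new slot of $\mathcal A$ with probability $\min\{1,w(x+e_i)/w(x)\}$. Otherwise it waits.
3. When the occupant of a class-$i$ slot of $\mathcal A$ finishes, the slot closes with probability $\min\{1,w(x-e_i)/w(x)\}$. Otherwise it pulls.
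4. Each slot of $\mathcal H$ pulls when it opens and after each completion.
5. After $H$ time units, rules 2–4 stop and the remaining initial placeholders are discarded. New arrivals wait. The cycle ends when all other occupants, real or dummy, have finished.

The vector $x$ stays in the support of $\pi$ until time $H$ and can only decrease afterwards. The capacity constraints therefore always hold.

**Remark 1.** Smooth Splitting is nonpreemptive and size-oblivious. It needs the arrival rates and the service time distributions. We do not claim that computing $y^*$, or sampling $x$ and $z$, takes polynomial time.

### 3.4 Problem statement

A job is *delayed* if it does not start at its arrival instant. The queueing probability of class $i$ is

$$
P_i=\limsup_{T\to\infty}\frac{\mathbb E[\text{number of delayed class-}i\text{ arrivals in }[0,T]]}{\lambda_iT}.
$$

The overall queueing probability $P$ is defined in the same way, so $P\le\max_iP_i$. Let $P_{\rm opt}$ be the infimum of $P$ over stable policies, including size-aware ones. Set $P_{\rm opt}=1$ if there is no stable policy.

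**Problem 1.** *Determine how small $P_{\rm opt}$ is guaranteed to be, given only the needs and the slacks.*

## 4 Main results

### 4.1 Preliminaries

We use two matrix parameters. The first is

$$
\Delta(M)=\max\{|\det B|^{1/s}: s\ge1,\ B\text{ an }s\times s\text{ submatrix of }M\}.
$$

The second is the factorization norm $\gamma_2(M)$. It is the least $\gamma$ for which $M=UW$, where the rows of $U$ have Euclidean norm at most 1 and the columns of $W$ have Euclidean norm at most $\gamma$.

We quote two published results.

- **(F1)** [14] If a closed convex set in $\mathbb R^p$ has standard Gaussian measure greater than $1/2$, then every finite family of vectors of Euclidean norm at most $1/5$ has a signed sum in that set.
- **(F2)** [15] Every real matrix $M$ with $m$ rows satisfies $\gamma_2(M)\le K_0\,\Delta(M)\ln(2m)$, where $K_0$ is an absolute constant.

The following known result is proved in Section 5.6.

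**Lemma 2** ([16], [17]). $\operatorname{hd}(M)\le9\pi\max_i\|M_i\|_2$.

### 4.2 Achievable queueing probability

**Theorem 1.** *Assume that $\varepsilon_i\le1/60$ for every class. With a suitable kernel and $H$, Smooth Splitting is stable and*

$$
P_i\le25\Bigg(\sum_{j=1}^m\frac{n_{ji}^2}{\delta_j^2}\Bigg)^{1/2}\qquad\text{for every } i.
$$

The next bound is stronger when the needs have many nonzero entries but a simple structure.

**Theorem 2.** *Assume that $\Gamma:=\gamma_2(M)\sqrt{\ln(2m)}\le1/60$. With a suitable kernel and $H$, Smooth Splitting is stable and $P_i\le41\,\Gamma$ for every $i$.*

In both theorems, if all service times have finite variance, the long-run average number of waiting jobs is almost surely finite.

### 4.3 Lower bound and zero-wait threshold

**Theorem 3.** *Fix $N$, $\delta$ and the service time distributions. Let $S$ be the column set of a submatrix attaining $\Delta(M)$. Suppose that only the classes in $S$ arrive, at a common rate, and that $k=Na+\delta$. If this rate is large enough, every stable nonpreemptive policy, size-aware or not, satisfies*

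$$
P\ge6\cdot10^{-6}\min\{1,\Delta(M)\}.
$$

**Corollary 1.** *Fix an integer $r\ge1$ and a number $\delta>0$. Consider all systems with needs in $[0,1]$, at most $r$ nonzero needs per class, and slack at least $\delta$ on every resource. Over these systems,*

$$
\sup P_{\rm opt}=\Theta\big(\min\{1,\sqrt r/\delta\}\big),
$$

*with absolute constants.*

**Corollary 2.** *Fix any $N$, $\delta$ and service time distributions. Let $\overline P$ be the supremum of $P_{\rm opt}$ over arrival rates, with $k=Na+\delta$. For an absolute constant $K_1$,*

$$
6\cdot10^{-6}\min\{1,\Delta(M)\}\le\overline P\le\min\{1,K_1\Delta(M)\ln^{3/2}(2m)\}.
$$

Section 6.2 shows that the logarithmic factor cannot be removed entirely.

## 5 Proofs of the main results

We first reduce the performance of Smooth Splitting to a static quantity. We then bound that quantity for two kernels, using the maximality of $y^*$. The lower bound compares the randomness of arrivals in a short window with the number of nearly full configurations.

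### 5.1 Connection with an insensitive loss system

**Lemma 3.** *Initialize $\mathcal A$ by rule 1 and apply rules 2 and 3 forever. The process of slots and residual times is stationary, and class-$i$ services, real or dummy, start at rate $c_i/d_i$.*

*Proof.* Let $\Pi$ be the initial law, with the slots of each class unordered. An *event* is an arrival or a completion.

Compare $\mathcal A$ with a *frozen* system that refuses every arrival and refills every slot. Given $x$, its slots are independent stationary renewal processes. Thus $\Pi$ is invariant for the frozen system, and its events almost surely occur one at a time. For each $x$ and $i$ they are of two kinds:

- (a) a class-$i$ arrival in state $x$, at rate $\lambda_i\pi(x)$;
- (b) a class-$i$ completion in state $x+e_i$, at rate $\pi(x+e_i)(x_i+1)/d_i$.

In both cases, the slots not involved form the vector $x$ and have independent equilibrium residual times. After (a), the frozen system contains exactly these slots. After (b), it also contains a freshly started class-$i$ slot.

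Rule 2 changes outcome (a) into outcome (b), and rule 3 does the reverse. By the Poisson identity, both changes occur at the same rate,

$$
\lambda_i\mu(x)\min\{w(x),w(x+e_i)\}/Z(y^*).
$$

The two systems therefore map the stationary pre-event law of the frozen system to the same post-event law $\nu$.

They also evolve identically between events, so $\nu$ is invariant for the post-event chain of $\mathcal A$. The normalized occupation measure from $\nu$ until the next event is then invariant in continuous time. This measure is the same for both systems, so it equals $\Pi$.

The event rates agree as well. Fresh class-$i$ services therefore start at rate $\sum_x\pi(x)x_i/d_i$. ∎

Write $Y=Vx-y^*$ with $x\sim\pi$. The stationary probability of refusing a class-$i$ arrival is

$$
\beta_i=\mathbb E_\pi\Big(1-\frac{\varphi(Y+v_i)}{\varphi(Y)}\Big)^+ . \tag{2}
$$

**Proposition 1.** *Suppose that the kernel is narrow and $\operatorname{hd}(M)<1/2$. For all large $H$, Smooth Splitting is stable, and $P_i\to\beta_i$ as $H\to\infty$. If all $\mathbb ED_i^2<\infty$, then for such $H$ the long-run average of $Q$ is almost surely finite.*

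*Proof.* The policy never inspects service times, so we may draw each one when its service starts. Real and dummy jobs then act identically on the slots. The slot and arrival processes of successive cycles are i.i.d., whatever the queues contain.

Let $L$ be the length of a cycle. The excess $L-H$ is at most the largest service time started in $[0,H]$, excluding placeholders. The expected number of these starts is $O(H)$. For every $K$, Wald's identity gives

$$
\mathbb E(L-H)\le K+O(H)\max_i\mathbb E[D_i;D_i>K].
$$

Hence $\mathbb E(L-H)=o(H)$.

Fix a class $i$. Let $J$ be its number of delayed arrivals in a cycle and $R$ its number of pulls. By Lemma 3,

$$
\mathbb EJ=\lambda_i\beta_iH+\lambda_i\mathbb E(L-H).
$$

The renewal–reward theorem gives $P_i=\mathbb EJ/(\lambda_i\mathbb EL)\to\beta_i$.

Every start in $\mathcal A$ is an accepted arrival or a pull. Each helper slot makes at least $H/d_i$ pulls on average. Thus

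$$
\mathbb ER\ge H\big(c_i/d_i-\lambda_i(1-\beta_i)+\mathbb Ez_i/d_i\big),
$$

and so

$$
\mathbb E(R-J)\ge H(c_i+\mathbb Ez_i-a_i)/d_i-o(H).
$$

By Lemma 1, this is positive for large $H$.

Let $q_n$ be the class-$i$ queue at the start of cycle $n$. Then $q_{n+1}\le(q_n-R_n)^++J_n$. Extending the i.i.d. cycles to negative indices, we obtain

$$
q_n\le\bar q_n:=\sup_{l\ge1}\Big(J_{n-l}+\sum_{n-l<u<n}(J_u-R_u)\Big).
$$

The strong law of large numbers shows that $\bar q_n$ is finite. Throughout cycle $n$, the queue is at most $\bar q_n+J_n$. By the ergodic theorem, the long-run fraction of time that it exceeds $K$ is at most $\mathbb E[L_0;\bar q_0+J_0>K]/\mathbb EL$. This tends to zero as $K\to\infty$, which proves stability.

With finite second moments, $L$ and $J$ are square integrable. Fix $0<\eta<\mathbb E(R-J)$. Then $\bar q_0$ is at most the maximum of a random walk with increments $J-R+\eta$, plus $\sum_{l\ge0}(J_{-l-1}-\eta l)^+$.

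The first term has finite mean because the increments have negative mean and a square-integrable positive part [20, Ch. X]. The second has finite mean because $\mathbb EJ^2<\infty$. Since $\bar q_0$ is independent of $L_0$, the bound $\mathbb E[L_0(\bar q_0+J_0)]/\mathbb EL$ on the average queue is finite. ∎

### 5.2 Proof of Theorem 1

Take

$$
V=4M,\qquad \varphi(y)=\prod_{j=1}^m\big((1-y_j^2)^+\big)^3 .
$$

This kernel is narrow. Lemma 2 gives $\operatorname{hd}(M)\le9\pi/60<1/2$. By Proposition 1, it suffices to show that $\beta_i<25\varepsilon_i$.

**The second-order condition.** On $(-1,1)$, set $u(y)=-3\ln(1-y^2)$ and $\kappa(y)=(1-y^2)^{-2}$. Then

$$
u'(y)^2=36y^2\kappa(y),\qquad u''(y)=6(1+y^2)\kappa(y).
$$

The function $\varphi$ is $C^2$, and its second derivatives vanish outside the open cube $(-1,1)^m$. We may therefore differentiate $Z$ twice under the expectation. Its Hessian at $y^*$ is negative semidefinite, which means that

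$$
\mathbb E_\pi\Big(\sum_jv_ju'(Y_j)\Big)^2\le\sum_jv_j^2\,\mathbb E_\pi u''(Y_j)
\qquad\text{for all }v=(v_j)\in\mathbb R^m. \tag{3}
$$

Taking $v$ to be a coordinate vector gives $5\,\mathbb E_\pi[Y_j^2\kappa(Y_j)]\le\mathbb E_\pi\kappa(Y_j)$. Also $\kappa(y)\le1+2y^2\kappa(y)$. All these expectations are finite because $\pi$ has finite support. It follows that

$$
\mathbb E_\pi\kappa(Y_j)\le5/3,\qquad \mathbb E_\pi u''(Y_j)\le12. \tag{4}
$$

**Finite steps.** We claim that, for $y$ in the open cube and any $v$,

$$
\Big(1-\frac{\varphi(y+v)}{\varphi(y)}\Big)^+\le\Big|\sum_jv_ju'(y_j)\Big|+24\sum_jv_j^2\kappa(y_j). \tag{5}
$$

If $|v_j|>(1-y_j^2)/4$ for some $j$, the right side exceeds one and the claim holds.

Otherwise, every point $y'$ between $y_j$ and $y_j+v_j$ satisfies $1-y'^2\ge(1-y_j^2)/2$. Hence $u''(y')\le48\kappa(y_j)$. By Taylor's formula, the right side of (5) is at least $\ln(\varphi(y)/\varphi(y+v))$. The inequality $1-e^{-t}\le t$ completes the proof of (5).

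Now take $v=4M_i$ and combine (2)–(5) with the Cauchy–Schwarz inequality:

$$
\beta_i\le\sqrt{12}\,\|v\|_2+40\|v\|_2^2
=4\sqrt{12}\,\varepsilon_i+640\,\varepsilon_i^2<25\varepsilon_i .
$$

The last step uses $0<\varepsilon_i\le1/60$. ∎

### 5.3 Proof of Theorem 2

Let $M=UW$ attain $\gamma=\gamma_2(M)$, and put $K=2\sqrt{2\ln(2m)}$. Take $V=4KW$ and $\varphi=G\chi$, where

$$
G(y)=e^{-\|y\|_2^2/2},\qquad \chi(y)=(1-\|Uy\|_\infty/K)^+ .
$$

Since $UV=4KM$, the kernel is narrow.

The set $\{y:\|Uy\|_\infty\le K\}$ has Gaussian measure at least $1-2me^{-K^2/2}>1/2$. By (F1),

$$
\operatorname{hd}(M)\le5K\gamma=10\sqrt2\,\Gamma<1/2.
$$

It remains to show that $\beta_i<41\Gamma$.

Let $\overline Z=\max_y\mathbb EG(VX-y)$. For any $y$ and $h$, completing the square gives

$$
\mathbb E\big[G(VX-y)\,e^{\langle h,VX-y\rangle}\big]
=e^{\|h\|_2^2/2}\,\mathbb EG(VX-y-h)\le e^{\|h\|_2^2/2}\,\overline Z. \tag{6}
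$$

This calculation is familiar for lattice Gaussians, where the maximum is at the origin [21].

Let $y_G$ attain $\overline Z$. Under the probability measure with density $G(VX-y_G)/\overline Z$, inequality (6) shows that each coordinate of $U(VX-y_G)$ is subgaussian with variance parameter one. The expected maximum of their absolute values is at most $\sqrt{2\ln(2m)}=K/2$. Therefore

$$
Z(y^*)\ge Z(y_G)\ge\overline Z/2 . \tag{7}
$$

Fix $i$ and write $v=v_i$. The function $\chi$ takes values in $[0,1]$ and is $1/K$-Lipschitz. Hence

$$
\big(\varphi(y)-\varphi(y+v)\big)^+\le G(y)\Big(\frac{\|v\|_2}{K}+\langle v,y\rangle^++\frac{\|v\|_2^2}2\Big).
$$

Put $Y'=VX-y^*$. By (6) and Chernoff's bound,

$$
\mathbb E[G(Y');\langle v,Y'\rangle>t]\le\overline Ze^{-t^2/(2\|v\|_2^2)}.
$$

Integrating over $t>0$ and using (2) and (7), we get

$$
\beta_i\le2\|v\|_2\Big(\frac1K+\sqrt{\frac\pi2}+\frac{\|v\|_2}2\Big).
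$$

Finally, $\|v\|_2\le8\sqrt2\,\Gamma<0.19$ and $K>2.35$. Thus $\beta_i<41\Gamma$. ∎

### 5.4 Proof of Theorem 3

In this subsection $x(t)$ counts the real jobs in service under an arbitrary policy. Let $I(t)=k-Nx(t)\ge0$ be the vector of idle capacities.

**Lemma 4.** *Fix a stable policy. Along some sequence $T\to\infty$,*

$$
\frac1T\int_0^T\mathbb EI_j(t)\,dt\to\delta_j\qquad\text{for all }j.
$$

*Moreover, fix $\tau>0$ and let $t$ be uniform on $[0,T-\tau]$, independently of the system. Then $x(t+\tau)=\xi+A+\zeta$, where $A$ is independent of $\xi$ and has independent Poisson coordinates with means $\lambda_i\tau$, and*

$$
\limsup_{T\to\infty}\mathbb E\|\zeta\|_1\le\lambda\tau\big(2P+\max_i\mathbb P(D_i\le\tau)\big). \tag{8}
$$

*Proof.* Stability provides a sequence along which $\mathbb P(Q(T)>\sqrt T)\to0$. Since $Q(T)$ is at most the number of arrivals, Cauchy–Schwarz gives $\mathbb EQ(T)=o(T)$ along that sequence.

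The number of jobs in service is bounded. For every $K$, the expected unfinished class-$i$ service time at $T$ is therefore at most $K\,o(T)+\lambda_iT\,\mathbb E[D_i;D_i>K]$. Since $K$ is arbitrary, it is $o(T)$. Thus $T^{-1}\int_0^T\mathbb Ex_i(t)\,dt\to a_i$, which proves the first claim.

Let $\xi$ count the jobs in service at $t$ that remain in service at $t+\tau$. Since there is no preemption, $\xi$ is determined by the history up to $t$, including the service times of jobs that have already arrived. It is therefore independent of the vector $A$ of arrivals in $(t,t+\tau]$.

A job can contribute to $\zeta=x(t+\tau)-\xi-A$ only if one of the following occurs:

- it is a delayed arrival in the window;
- it is a delayed job that starts in the window;
- it arrives in the window with service time at most $\tau$.

Averaging these three counts over $t$ gives (8). ∎

Let $B$ be the $s\times s$ submatrix in the theorem, so that $|\det B|=\Delta^s$ with $\Delta=\Delta(M)$. Put $\omega=\max\{1,1/\Delta\}$, and let $\mathbb B$ be the unit ball of the $\ell_1$ norm in $\mathbb R^s$.

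**Lemma 5.** *Every translate of $\mathcal K=4sB^{-1}\mathbb B+s\omega\mathbb B$ contains at most $(120\omega)^s$ integer points.*

*Proof.* By Jacobi's identity, a $q\times q$ minor of $B^{-1}$ equals, up to sign, an $(s-q)\times(s-q)$ minor of $B$ divided by $\det B$. The maximality of $\Delta$ bounds its absolute value by $\Delta^{-q}\le\omega^q$. Hence every $s\times s$ minor of the matrix $[\,B^{-1}/\omega\ \ \mathrm{Id}\,]$ has absolute value at most one.

Let $\mathcal P$ be the convex hull of the $2s$ columns of this matrix and their negatives. Every point of $\mathcal P$ has a representation of minimal $\ell_1$ norm that uses at most $s$ columns. Thus $\mathcal P$ is covered by $\binom{2s}{s}$ cross-polytopes, each of volume at most $2^s/s!$. It follows that $\operatorname{vol}\mathcal P\le(8e/s)^s$.

The number of integer points in a translate of $\mathcal K$ is at most the volume of $\mathcal K+[-\frac12,\frac12]^s$. This set lies in $5.5\,s\omega\,\mathcal P$. Its volume is at most $(44e\,\omega)^s\le(120\omega)^s$. ∎

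We can now prove the theorem. Let $\Lambda=\lceil(192\omega)^2\rceil$, and choose $\tau$ so that each class in $S$ has $\Lambda$ expected arrivals in time $\tau$. Apply Lemma 4.

By Markov's inequality, with probability at least $3/4-o(1)$, the sum of $I_j(t+\tau)/\delta_j$ over the rows of $B$ is at most $4s$. On this event, $x(t+\tau)$ belongs to a fixed translate of $4sB^{-1}\mathbb B$. If also $\|\zeta\|_1\le s\omega$, then $A$ belongs to a translate of $\mathcal K$ determined by $\xi$.

A Poisson variable with integer mean $\Lambda$ has all point probabilities at most $(2\pi\Lambda)^{-1/2}\le1/(480\omega)$. By independence and Lemma 5, $A$ belongs to that translate with probability at most $4^{-s}\le1/4$.

Consequently $\mathbb P(\|\zeta\|_1>s\omega)\ge1/2-o(1)$. Since $\lambda\tau=s\Lambda$, inequality (8) gives

$$
P\ge\frac{\omega}{4\Lambda}-\frac12\max_i\mathbb P(D_i\le\tau).
$$

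The first term exceeds $6.7\cdot10^{-6}/\omega$. The second does not depend on the policy and tends to zero as the arrival rate grows, because $\tau\to0$. ∎

### 5.5 Proofs of the corollaries

In Corollary 1 we have $\varepsilon_i\le\sqrt r/\delta$. Theorem 1 gives $P_{\rm opt}\le\min\{1,60\sqrt r/\delta\}$.

For the converse, choose $l\ge1$ with $r/2<2^{l-1}\le r$. Index both resources and classes by the nonzero vectors of $\mathbb F_2^l$, and let $n_{ji}\in\{0,1\}$ be their inner product modulo 2. Each class uses $2^{l-1}$ resources, and

$$
N^{\mathsf T}N=2^{l-2}(\mathrm{Id}+\mathbf 1\mathbf 1^{\mathsf T}).
$$

All singular values of $N$ are therefore at least $\sqrt r/2$. With every slack equal to $\delta$, we get $\Delta(M)\ge\sqrt r/(2\delta)$, and Theorem 3 applies.

In Corollary 2, the lower bound is Theorem 3. Theorem 2 gives $P_{\rm opt}\le\min\{1,60\Gamma\}$ for all arrival rates, since deleting classes cannot increase $\gamma_2$. The upper bound follows from (F2). ∎

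### 5.6 Proof of Lemma 2

The argument is that of [16], [17]. Let $g$ be a probability density on $\mathbb R^m\times\{0,1\}^l$, with $\{g>0\}$ bounded and mean $\bar g$. Vectors of $\mathbb R^m$ act on the first factor.

We claim that if $\|g-g(\cdot+6f_i)\|_1\le2/3$ for vectors $f_1,\dots,f_n$, then

$$
\bar g+\sum_i\pm f_i\in\operatorname{conv}\{g>0\}
$$

for some signs. We use induction on $n$, simultaneously for all $l$. For $n=0$, the mean lies in the convex hull of any set of full measure.

For $n\ge1$, put $h=3f_n$ and define a density with one more binary coordinate:

$$
g'(y,0)=\tfrac12\max\{g(y+h),g(y-h)\},\qquad
g'(y,1)=\tfrac12\min\{g(y+h),g(y-h)\}.
$$

Its mean is $(\bar g,\theta)$, where $\theta=\frac12-\frac14\|g-g(\cdot+2h)\|_1\ge1/3$. Sorting a pair is an $\ell_1$ contraction, so $g'$ satisfies the hypothesis for $f_1,\dots,f_{n-1}$.

By induction, some point $(b,\theta)$ with $b=\bar g+\sum_{i<n}\pm f_i$ is a convex combination of points of $\{g'>0\}$. The points with last coordinate 1 have total weight $\theta$. Both shifts $\pm h$ move them into $\{g>0\}$. At least one of these shifts does so for each of the other points.

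Hence $b+th\in\operatorname{conv}\{g>0\}$ for all $t$ in a closed subinterval of $[-1,1]$ of length $2\theta\ge2/3$. Such an interval contains $1/3$ or $-1/3$. This proves the claim.

Take $g=\psi^2$, where $\psi(y)=\prod_j\cos(\pi y_j/2)$ on $(-1,1)^m$ and $\psi=0$ elsewhere. Then

$$
\|g-g(\cdot+h)\|_1\le2\|\psi-\psi(\cdot+h)\|_2\le2\|\partial_h\psi\|_2=\pi\|h\|_2 .
$$

Every family of vectors of norm at most $1/(9\pi)$ therefore has a signed sum in $[-1,1]^m$. Rescaling proves the lemma. ∎

## 6 Comparison on two examples

### 6.1 Many overlapping classes

Suppose that every $r$-subset of the $m$ resources is a class with unit needs and positive arrival rate. Let each resource have slack $\delta$.

Consider a stable policy that starts jobs on arrival only in slots permanently reserved for their class. Since Poisson arrivals see time averages, a class-$i$ slot must be idle for a fraction at least $1-P_i$ of the time. Even the modest target $P_i\le1/2$ for all $i$ requires

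$$
\delta\ge\tfrac12\binom{m-1}{r-1}.
$$

By Theorem 1, Smooth Splitting attains any target $\eta\le0.4$ with $\delta=25\sqrt r/\eta$, for every $m$.

### 6.2 A line network

Let $m=2^L$ with $L\ge1$. For $i=1,\dots,m$, class $i$ needs one unit of each of the links $i,\dots,m$. Every link has slack $\delta$. The need matrix is totally unimodular, so $\Delta(M)=1/\delta$.

Every prefix is a disjoint union of at most $L+1$ dyadic blocks, and every index lies in $L+1$ such blocks. Hence $\gamma_2(M)\le(L+1)/\delta$. Theorem 2 gives zero-wait when $\delta/L^{3/2}\to\infty$, although some jobs use all $m$ links. Some growth in $L$ is unavoidable.

**Proposition 2.** *In this network, fix the service time distributions and give all classes the same, sufficiently large, arrival rate. Every stable nonpreemptive policy has $P\ge c_0\min\{1,\sqrt L/\delta\}$, for an absolute constant $c_0>0$.*

*Proof.* Let $T$ follow the sequence of Lemma 4. Pick a uniform time in $[0,T]$ and a uniform link, independently of each other and of the system. Let $F_l$ be the average of $\delta+I_j$ at that time over the dyadic block of length $2^{L-l}$ containing the link.

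For large $T$ we have $\mathbb EF_l\le3\delta$. Given the system state and this block, $F_{l+1}=F_l\pm h_l$ with equal probabilities, where $2h_l$ is the difference between the averages of its two halves.

For $|h|\le F$,

$$
\tfrac12\big(\sqrt{F+h}+\sqrt{F-h}\big)\le\sqrt F-\frac{h^2}{8F^{3/2}}.
$$

Summing over levels gives $\sum_{l<L}\mathbb E[h_l^2F_l^{-3/2}]\le8\sqrt{3\delta}$. Choose the level with the smallest term, and pass to a subsequence on which it is fixed. Markov's inequality, applied to this term and to $F_l$, gives an absolute constant $K_2$ such that, with probability at least $3/4$,

$$
|h_l|\le\omega:=\max\{1,K_2\delta/\sqrt L\}.
$$

For a given block, $2h_l$ equals a constant plus $\sum_i\theta_ix_i$. The weights $\theta_i\in[0,1]$ form a tent supported on the block, and at least half of those in the block are at least $1/2$.

Choose $\tau$ so that the classes in a block receive $\Lambda=K_3\omega^2$ arrivals on average. In Lemma 4, the sum $\sum_i\theta_iA_i$ is compound Poisson, with jumps at most one and variance at least $\Lambda/8$. By the Berry–Esseen theorem, it falls in any given interval of length $6\omega$ with probability at most $1/4$, provided that $K_3$ is a large absolute constant.

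The law of $t+\tau$ approaches the uniform law on $[0,T]$ in total variation. Therefore the sum of $|\zeta_i|$ over the block exceeds $\omega$ with probability at least $1/2-o(1)$. The block is uniform and independent of the system, so (8) gives

$$
\omega/2\le\Lambda\big(2P+\max_i\mathbb P(D_i\le\tau)\big).
$$

As the arrival rate grows, $\tau\to0$ uniformly over the levels. The result follows. ∎

## 7 Conclusion

With Poisson arrivals and needs that are small relative to the slacks, a nonpreemptive and size-oblivious policy can bound the queueing probability of every class by a constant times the Euclidean norm of its normalized needs. For jobs with at most $r$ unit needs, the worst-case zero-wait threshold is slack of order $\sqrt r$. Knowledge of job sizes does not lower this threshold. For an arbitrary need matrix, the threshold under the worst arrival rates is determined by subdeterminants, up to a polylogarithmic factor.

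Three questions remain open. We have proved that the average queue is finite under finite variance, but not that the mean waiting time obeys a dimension-free bound. We have not given an efficient procedure for the offline tuning. Finally, the best exponent of the logarithm in Corollary 2 lies between $1/2$ and $3/2$, and we have not determined it.
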